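# When Microbatching Changes the Sample Complexity: Statistic Scope in Single-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing rewards or labels inside microbatches of size $b$ shifts the mean gradient by $O(1/b)$. We show that this shift can determine the exponent of the sample complexity. Our setting is weak recovery in $d$-dimensional Gaussian single-index models, using one-pass spherical SGD on the reward-weighted loss with a global batch of at least a fixed power of $d$. We prove a lower bound on the number of samples as an explicit function of scope. It holds for every step-size schedule and is attained, up to $d^{o(1)}$ factors, under conditions on signs and batch size. For every nonconstant polynomial target and all but finitely many values of the normalization constant $\epsilon$, every sufficiently large fixed scope lets one of two ReLU neurons recover from $O(d\log^5d)$ samples, with a global batch of about $d$. Yet for every $C$, there is a polynomial target for which one statistic over that same global batch requires more than $d^C$ samples. Microbatching can also prevent learning. For a Gaussian policy with a Hermite reward of even degree $k\ge4$, polynomially growing scope and bounded steps, recovery from polynomially many samples has a threshold at scope $d^{(k-2)/2}$. Both effects come from an example's contribution to its own normalizer.

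## 1 Introduction

Many training rules weight each example by a standardized reward. Implementations differ in which examples supply the mean and variance, and the choice affects performance (Shao et al., 2024; Liu et al., 2025). Anonymous (2027) calls this set of examples the *statistic scope*. That paper shows that splitting a batch of size $B$ into separately normalized microbatches of size $b$ moves the mean gradient by a term of order $1/b-1/B$. It divides the shift into self-inclusion and plug-in bias, and tracks it over a finite horizon by linear response. This leaves open whether scope changes how much data is needed to learn, or whether learning succeeds at all.

Consider two runs that receive the same stream of batches, each with about $d$ examples in dimension $d$. The first standardizes labels within microbatches of a fixed size. The second standardizes them once per batch. Their mean gradients differ by $O(1/b)$, which can be made as small as we like. We show that the first run can find a hidden direction with $d\operatorname{polylog}d$ samples while the second fails with $d^{100}$, however its step sizes are tuned.

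The reason is that the intended gradient can be polynomially small at a random initialization. Self-inclusion adds higher powers of the label to the training signal, starting with the cube at order $1/b$. These powers can carry much stronger information about the hidden direction than the label does. Depending on its sign, the added term either drives the model away from its initialization or holds it there.

**Related work.** For a single-index target with information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021), and correlational query bounds place a barrier at $d^{k/2}$ (Damian et al., 2022). Transforming the labels can lower the exponent (Chen & Meka, 2020), down to the generative exponent (Damian et al., 2024). Such transformations arise implicitly from data reuse (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024), the choice of loss (Joshi et al., 2024), and large learning rates (Tsiolis et al., 2025). We take the label-transformation viewpoint from this literature. Here the transformation is created by the partition of the batch, while each example is used once and the loss is linear in the model output. Appendix B compares the results further.

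**Contributions.**

- **A scope law.** We derive a sample-complexity lower bound at fixed and polynomially growing scopes. Explicit sign conditions give either a matching upper bound or a superpolynomial trap (Theorem 1).
- **An unbounded polynomial separation at fixed global batch.** For generic $\epsilon$, large fixed scopes weakly recover every polynomial single-index target in near-linear samples. The global statistic can require any prescribed power of $d$ (Theorems 2 and 3). A fixed-baseline variant reaches the generative exponent for bounded labels (Theorem 4).
- **A critical scope.** For even Hermite targets, scope must grow like $d^{(k-2)/2}$ before self-inclusion stops governing the outcome. This holds with fixed data and with on-policy sampling (Corollary 1 and Theorem 5). Finitely many scopes can also be assigned unrelated exponents (Theorem 6).

## 2 Shared Statistics in Single-Index Learning

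We study the reward-normalized loss of Anonymous (2027) in a standard model of feature learning.

### 2.1 A learning problem and an accumulated update

An example is a pair $(x,y)$ with $x\sim N(0,I_d)$. The label, or reward, depends on $x$ only through $z=\langle w^\star,x\rangle$, where $w^\star$ is an unknown unit vector. The law of $(z,y)$ is fixed as $d$ grows. We assume that $y$ is nonconstant and has finite moments of all orders.

Let $h_r$ be the orthonormal Hermite polynomials. The *information exponent* and *generative exponent* are

$$k=\min\{r\ge1:\mathbb E[y\,h_r(z)]\neq0\},\qquad k^\star=\min\{r\ge1:\mathbb E[h_r(z)\mid y]\not\equiv0\}.$$

Each step draws $B$ fresh examples and divides them into microbatches of size $b\ge2$. **Throughout, $B\ge d^\beta$ for some fixed $\beta>0$.** Example $i$ receives the weight

$$A_i=(y_i-\hat\mu)\,\varphi(\hat\nu),\qquad \varphi(v)=(v+\epsilon)^{-1/2},\tag{1}$$

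where $\epsilon>0$ is fixed and $(\hat\mu,\hat\nu)$ are the statistics of its microbatch.

Let $\sigma$ be a nonconstant Lipschitz activation, with coefficients $\sigma_r=\mathbb E[\sigma(z)h_r(z)]$. Spherical SGD on the loss $-B^{-1}\sum_iA_i\sigma(\langle w,x_i\rangle)$ starts from a uniform unit vector and iterates

$$w_{t+1}=\frac{w_t+\eta_tg_t}{\|w_t+\eta_tg_t\|},\qquad g_t=\frac1B\sum_{i=1}^BA_i\,\sigma'(\langle w_t,x_i\rangle)(I-w_tw_t^\top)x_i.\tag{2}$$

A *step-size schedule* may choose $\eta_t\in\mathbb R$ using anything observed before the current batch. A run of $T$ steps uses $n=BT$ samples.

The *overlap* is $m_t=\langle w_t,w^\star\rangle$. *Weak recovery* means that $|m_t|$ reaches a positive constant independent of $d$. An event holds *with overwhelming probability* if it fails with probability $O(d^{-C})$ for every $C$.

Since the loss is linear in the output, each neuron of a two-layer network follows (2), with its outer weight absorbed into $\eta_t$. Our lower bounds hold with overwhelming probability, so they apply simultaneously to polynomially many neurons.

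### 2.2 Three normalization rules

**Standardization.** Here $\hat\mu$ and $\hat\nu$ are the mean and variance, with divisor $b$, of the labels in the microbatch. The global-statistic rule is the case $b=B$.

**Scaling.** Here $\hat\mu=\mu_0$ is a fixed baseline, and $\hat\nu$ is the microbatch mean of $(y_i-\mu_0)^2$.

**Splitting.** Here $\hat\mu$ and $\hat\nu$ are the mean and variance of $b$ additional independent labels, drawn anew for each microbatch. This is the control used by Anonymous (2027). It retains plug-in bias and has no self-inclusion.

We now determine what signal these rules give the learner.

## 3 How Statistic Scope Changes the Sample Complexity

### 3.1 Warm-up: a quartic target

Take $y=h_4(z)$ and $\sigma=-\mathrm{ReLU}$. With population statistics, the expected change in a small overlap is proportional to $m^3$. Since $m_0$ has size $d^{-1/2}$, learning takes about $d^3$ samples.

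Under standardization, an example adds roughly $y^2/b$ to the variance that divides it. Its weight therefore contains a negative multiple of $y^3/b$. Although $y$ is orthogonal to $h_2$, its cube is not: $\mathbb E[h_4^3h_2]=96\sqrt3$. The drift of the overlap becomes, to leading order,

$$c_1m^3+c_2\,m/b,\qquad c_1,c_2>0.$$

At initialization the second term dominates whenever $b\ll d$. Corollary 1 shows that the sample complexity then falls to about $b^2d$.

### 3.2 The signal seen at scope $b$

Define

$$t_r(b)=\mathbb E[A_1h_r(z_1)],\qquad F_b(m)=\sum_{r\ge1}\sigma_r\,t_r(b)\,m^r.$$

**Proposition 1 (Scope expansion).** *For each rule, the drift at overlap $m\in(-1,1)$ is*

$$D(m):=\mathbb E\langle g,w^\star\rangle=(1-m^2)F_b'(m).\tag{3}$$

*For every $r\ge1$ and $J\ge0$,*

$$t_r(b)=\sum_{j=0}^Jc_{r,j}\,b^{-j}+O(b^{-J-1}),\tag{4}$$

*where $c_{r,0}$ is a positive multiple of $\mathbb E[yh_r]$. If $\mathbb E[yh_r]=0$, splitting gives $t_r(b)=0$ for every $b$, while standardization gives*

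$$c_{r,1}=-\frac{\mathbb E[(y-\mathbb Ey)^3h_r(z)]}{2(\operatorname{Var}y+\epsilon)^{3/2}}.\tag{5}$$

We call $j_r=\min\{j:c_{r,j}\neq0\}$ the *scope order* of degree $r$, with $j_r=\infty$ if every coefficient vanishes. Plug-in bias alone only rescales $F_b$. Self-inclusion can create terms of degree below $k$.

### 3.3 The scope law

We consider two regimes. In each, we assume that the degree $L$ defined below is finite.

- **Fixed scope.** The scope $b$ is constant. Let $L$ be the least $r$ with $\sigma_rt_r(b)\ne0$. Put $e_L=0$, and $e_r=\infty$ for $r<L$.
- **Growing scope.** The scope is $b=d^{\gamma+o(1)}$ with $\gamma>0$. Let $L$ be the least $r$ with $\sigma_r\mathbb E[yh_r]\ne0$. For $r\le L$, put $e_r=\gamma j_r$ if $\sigma_r\neq0$, and $e_r=\infty$ otherwise.

When $e_r$ is finite, $\sigma_rt_r(b)=s_r\,d^{-e_r+o(1)}$ for a sign $s_r$. At overlap $m=d^{-u}$, degree $r$ contributes a relative growth rate of size about $d^{-\ell_r(u)}$. The slowest stage of the run determines an exponent $\Lambda$:

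$$\ell_r(u)=e_r+(r-2)u,\qquad \Lambda=\max_{0\le u\le1/2}\ \min_{1\le r\le L}\ell_r(u).\tag{6}$$

A degree is *active* if it attains the minimum at some $u\in[0,1/2]$. It is *dominant* if it is the only minimizer at some such $u$. A side $s\in\{-1,1\}$ is *open* if $s^rs_r=1$ for every active $r$. It is *blocked* if $s^rs_r=-1$ for some dominant $r$. When every active degree is dominant, each side is either open or blocked.

**Theorem 1 (Scope law).** *For each rule and either regime, there is a constant $\eta_0\in(0,1]$ with the following properties.*

1. *Fix $\delta>0$. For every step-size schedule, with overwhelming probability, the overlap remains $o(1)$ throughout the first $d^{1+2\Lambda-\delta}$ samples.*
2. *Suppose side $s$ is open, and condition on $sm_0>0$. Some step size $\eta\in(0,\eta_0]$, held fixed during the run, gives weak recovery with probability $1-o(1)$ within $d^{o(1)}(d^{1+2\Lambda}+Bd^\Lambda)$ samples.*
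3. *Suppose both sides are blocked and $0\le\eta_t\le\eta_0$. For every $C$, with overwhelming probability, the overlap remains $o(1)$ throughout the first $d^C$ samples.*

If a side is open and $B\le d^{1+\Lambda}$, the first two parts match. We then say that the *sample complexity* is $d^{1+2\Lambda+o(1)}$. At fixed scope this is $d^{\max\{1,L-1\}+o(1)}$. For splitting with $\sigma_k\ne0$, the exponent is $\max\{1,k-1\}$ at every scope. The changes of exponent below are therefore due to self-inclusion. Appendix C contains the proofs.

We next ask how far microbatch statistics can lower the exponent.

## 4 Learning Faster with Microbatch Statistics

### 4.1 Every polynomial target

The cubic coefficient (5) can vanish. For polynomial targets, however, some term in the expansion reaches degree one or two.

**Theorem 2 (Near-linear recovery).** *Let $y=G(z)+\xi$, where $G$ is a nonconstant polynomial and $\xi$ is independent noise with finite moments of all orders. For all but finitely many $\epsilon>0$, there is a $b_0$ such that the following holds for every fixed $b\ge b_0$ and every $B\le d$.*

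*Run (2) with standardization for $\sigma=\mathrm{ReLU}$ and $\sigma=-\mathrm{ReLU}$, from a common initialization and with a suitable fixed step size. With probability $1-o(1)$, one of the two neurons achieves weak recovery within $O(d\log^5d)$ samples.*

The exponent of $d$ does not depend on the degree or information exponent of $G$. The constants may depend on $G$, the noise, $\epsilon$ and $b$.

### 4.2 Fixed global batch: an unbounded separation

A global statistic also contains self-inclusion, at order $1/B$. That contribution can be too weak to help at any prescribed polynomial budget.

**Theorem 3 (Microbatch versus global statistics).** *For every $C\ge1$, there is a nonconstant polynomial $G$ with the following property. Let $y=G(z)$ and use standardization with $b=B=d^{1+o(1)}$. For every $\epsilon>0$, every nonconstant Lipschitz activation and every step-size schedule, with overwhelming probability, the overlap remains $o(1)$ throughout the first $d^C$ samples.*

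Theorem 2 applies to this same $G$. Choose $\epsilon$ and $b$ as in that theorem, and take $B=b\lfloor d/b\rfloor$. On the same stream of batches, microbatch statistics need $O(d\log^5d)$ samples and the global statistic needs more than $d^C$.

### 4.3 Reaching the generative exponent

Any weight computed from the labels alone has $t_r=0$ for $1\le r<k^\star$. Scaling attains this limit for bounded labels. Let $p_r$ be the least $p$ with $\mathbb E[y^ph_r(z)]\ne0$.

**Theorem 4 (Scope orders under scaling).** *Use scaling with any $\epsilon>0$. If $p_r<\infty$, then $j_r=\lfloor p_r/2\rfloor$ for every baseline $\mu_0$, with at most one exception.*

*Suppose $y$ is bounded, $k^\star<\infty$ and $\sigma_{k^\star}\ne0$. Apart from at most one baseline, every sufficiently large fixed scope has $L=k^\star$. For $B\le d$, one of $\pm\sigma$ then has sample complexity $d^{\max\{1,k^\star-1\}+o(1)}$.*

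Thus each two additional powers of the label cost one factor of $b$ in signal strength. Appendix D proves the results of this section. We now turn to the width at which these effects disappear.

## 5 How Wide the Scope Must Be

### 5.1 A critical scope

**Corollary 1 (Hermite targets).** *Let $y=h_k(z)$ with $k\ge4$ even. Use standardization with $b=d^{\gamma+o(1)}$, $\gamma>0$, and $\sigma=\pm\mathrm{ReLU}$. Then $\Lambda=\min\{\gamma,(k-2)/2\}$, and:*

1. *If $k\equiv0\pmod4$ and $B\le d^{1+\Lambda}$, then $-\mathrm{ReLU}$ has sample complexity $d^{o(1)}\min\{b^2d,\ d^{k-1}\}$.*
2. *If $k\equiv2\pmod4$, $\gamma>(k-2)/2$ and $B\le d^{k/2}$, then $\mathrm{ReLU}$ has sample complexity $d^{k-1+o(1)}$.*
3. *If $k\equiv2\pmod4$ and $\gamma<(k-2)/2$, both activations are trapped in the sense of Theorem 1(3).*

For example, take $k=6$ and $B=d^3$. The global rule recovers in $d^{2+o(1)}$ steps. With the same batches and step size, microbatches of size $d$ fail for every polynomial number of steps. This happens even though their gradient bias tends to zero.

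### 5.2 On-policy sampling

The same threshold appears when the model generates its own data. Consider the policy $x\sim N(w,I_d)$ with $\|w\|=1$, and the reward $y=h_k(\langle w^\star,x\rangle)$. Its expected reward is $m^k/\sqrt{k!}$. Use the spherical update in (2) with the policy gradient

$$g=\frac1B\sum_{i=1}^BA_i(I-ww^\top)(x_i-w).\tag{7}$$

All rewards, including the auxiliary ones for splitting, come from the current policy.

**Theorem 5 (On-policy threshold).** *Let $k\ge4$ be even.*

1. *Suppose $B\le d^{k/2}$. Splitting has sample complexity $d^{k-1+o(1)}$ at every scope $b\ge2$. So does standardization when $b=d^{\gamma+o(1)}$ with $\gamma>(k-2)/2$. In both cases, $|m_t|$ can be brought to any fixed level below one with this many samples.*
2. *Use standardization with $b=d^{\gamma+o(1)}$, $0<\gamma<(k-2)/2$, and $0\le\eta_t\le1$. For every $C$, with overwhelming probability, the overlap and expected reward remain $o(1)$ throughout the first $d^C$ samples.*

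In this problem, statistics from two independent rewards suffice. Statistics that include the example's own reward fail even at polynomially large scope.

### 5.3 Exceptional scopes

Theorems 2 and 4 leave out finitely many scopes. For general single-index models, behavior at finitely many scopes need not be monotone in $b$.

**Theorem 6 (Prescribed exponents).** *Fix $\epsilon>0$, $N\ge2$ and positive even integers $k_2,\dots,k_N$. There is a single-index model with $y\sim N(0,1)$ such that, for each $b\in\{2,\dots,N\}$, standardization with $\sigma=\mathrm{ReLU}$ and $B\le d$ has sample complexity $d^{k_b-1+o(1)}$.*

One data distribution can therefore require about $d$ samples at scope 32 and about $d^{99}$ at scopes 16 and 64. Appendix E proves the results of this section.

## 6 Discussion

A bound on the norm of the microbatch bias does not determine its effect on learning. The relevant comparison is with the intended signal at the slowest stage of training. In single-index models that signal can vanish polynomially with dimension, while the self-inclusion term vanishes much more slowly. Widening the scope can then remove an obstruction, or remove the term that made learning fast.

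Our results concern Gaussian inputs, spherical SGD, and losses linear in the model output. Except for Theorem 5, the positive results give only weak recovery. We have not optimized the constants, which may be very large in the constructions for Theorems 3 and 6. We report no experiments and make no claim about the size of these effects in language models. Adaptive preconditioners and multi-index targets remain open.

## A Notation

| Symbol | Meaning |
|---|---|
| $d,\ B,\ b,\ n$ | dimension, global batch, statistic scope, total samples |
| $A_i,\ \varphi$ | normalized weight and scale function in (1) |
| $m,\ D(m)$ | overlap and its drift |
| $k,\ k^\star$ | information and generative exponents |
| $\sigma_r,\ t_r(b),\ j_r$ | activation coefficient, signal coefficient, scope order |
| $L,\ \ell_r,\ \Lambda$ | quantities in the scope law (6) |

For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. Positive constants $c,C,C_p$ may change between lines and do not depend on $d$ or $B$. In Appendices C.1 and C.2 they are also uniform in $b$.

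## B Related Work on Normalization and Label Transformations

Vojnovic & Yun (2025) describe the nonlinear reward preference induced by group standardization. Davis & Recht (2025) identify the resulting objective for binary rewards. These works and Anonymous (2027) describe the mean update. Our results concern the number of samples the stochastic algorithm needs as dimension grows.

The closest sample-complexity results are those of Lee et al. (2024) and Tsiolis et al. (2025). The former learn polynomial targets from near-linearly many samples by reusing data. The latter obtain transitions between information-exponent and generative-exponent behavior as a learning rate changes, through a competition between Hermite degrees like that in (6). In our setting the control parameter is the partition of a fixed batch. The induced transformation cannot be chosen freely, because it depends on the label distribution through the other examples.

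The idea that extreme labels of a polynomial reveal a component of degree at most two comes from Chen & Meka (2020); Lee et al. (2024) use powers of the label for this purpose. Our escape argument follows Ben Arous et al. (2021). Barzilai & Shamir (2026) give other lower bounds that apply directly to SGD. Methods with additional smoothing or weight perturbation approach $d^{k^\star/2}$ samples (Chen et al., 2026). They lie outside (2), and we do not improve their rates.

## C Proofs for Section 3

### C.1 The scope expansion

**Proposition 1.** The weight $A_1$ does not depend on $w$, and $\mathbb E[A_1\mid x_1]$ is a function of $z_1$. Also $\mathbb EA_1^2\le\mathbb E(y_1-\hat\mu)^2/\epsilon\le C$, so $\sum_rt_r(b)^2\le C$. The identity $\mathbb E[h_r(\langle w,x\rangle)h_{r'}(z)]=m^r\mathbf 1_{r=r'}$ shows that $\mathbb E[A_1\sigma(\langle w,x_1\rangle)]$ equals $F_b(m)$ plus a constant. Since $\sigma$ is Lipschitz and $\langle w,x_1\rangle$ has a density, we may differentiate under the expectation along the sphere. This gives (3).

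The coefficients $\sigma_rt_r(b)$ are uniformly bounded. Hence $D$ is Lipschitz on $[-1/2,1/2]$, uniformly in $b$, and on this interval

$$\Big|\sum_{r>R}r\sigma_rt_r(b)m^{r-1}\Big|\le C_R|m|^R.\tag{8}$$

For (4), we use the usual expansion for smooth functions of sample means (Hall, 1992). Write bars for microbatch means. By symmetry,

$$t_r(b)=\mathbb E[Q_r\,\varphi(\hat\nu)],\qquad Q_r=\overline{yh_r}-\hat\mu\,\overline{h_r}.$$

Both $Q_r$ and $\hat\nu$ are polynomials in sample means. For splitting, attach one auxiliary label to each row. Let $v$ be the limit of $\hat\nu$. The Marcinkiewicz–Zygmund and Hölder inequalities give $\|Q_r\|_p=O(1)$ and $\|\hat\nu-v\|_p=O(b^{-1/2})$.

Expanding products of sample means and grouping equal indices shows that

$$P_{r,i}(b):=\mathbb E[Q_r(\hat\nu-v)^i]=\sum_jp_{r,i,j}\,b^{-j}\tag{9}$$

is a polynomial in $1/b$, valid for all $b\ge2$. Its coefficients are polynomials in the joint moments of $(z,y)$ and do not involve $\epsilon$. Since $P_{r,i}(b)=O(b^{-i/2})$, we have $p_{r,i,j}=0$ for $i>2j$.

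Each derivative of $\varphi$ is bounded on $[0,\infty)$. Taylor's theorem through order $2J+1$ therefore gives (4), with

$$c_{r,j}=\sum_{i\le2j}p_{r,i,j}\,\frac{\varphi^{(i)}(v)}{i!}.\tag{10}$$

The remainder constant depends only on $r$, $J$, $\epsilon$ and moment bounds for $y$. In particular, $c_{r,0}=\varphi(v)\mathbb E[yh_r]$. For splitting, independence gives the exact formula $t_r(b)=\mathbb E[\varphi(\hat\nu)]\,\mathbb E[yh_r]$.

For standardization, shift $y$ to have mean zero and put $a=\mathbb E[yh_r]$. Then

$$P_{r,0}=\Big(1-\frac1b\Big)a,\qquad P_{r,1}=\frac{\mathbb E[y^3h_r]-2av}{b}+O(b^{-2}),\qquad P_{r,2}=\frac{a\operatorname{Var}(y^2)}b+O(b^{-2}).$$

It follows that

$$c_{r,1}=\varphi'(v)\mathbb E[y^3h_r]+a\Big(-\varphi(v)-2v\varphi'(v)+\tfrac12\varphi''(v)\operatorname{Var}(y^2)\Big).\tag{11}$$

Setting $a=0$ gives (5). ∎

### C.2 Noise, confinement and escape

Since $g$ is orthogonal to $w$,

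$$m_{t+1}=\frac{m_t+\eta_tD(m_t)+\eta_t\zeta_t/\sqrt B}{\sqrt{1+\eta_t^2\|g_t\|^2}},\qquad \zeta_t=\sqrt B\big(\langle g_t,w^\star\rangle-D(m_t)\big).\tag{12}$$

Given the past, $\zeta_t$ has mean zero.

**Lemma 1 (Noise).** *Fix $\bar m<1$. Uniformly over $|m|\le\bar m$ and $b$, we have $|D(m)|\le C$ and $\|\zeta\|_p\le C_p$ for every $p$. With overwhelming probability,*

$$c\,d/B\le\|g\|^2\le C\big(D(m)^2+d/B\big).\tag{13}$$

*The constants depend on the label law only through upper bounds on its moments and a lower bound on its variance.*

*Proof.* Put $U_i=\sigma'(\langle w,x_i\rangle)\langle x_i,w^\star-mw\rangle$. Then $\langle g,w^\star\rangle$ is the average over microbatches of $(\overline{yU}-\hat\mu\overline U)\varphi(\hat\nu)$. Each of $\overline{yU}$, $\overline U$, $\hat\mu$ and $\varphi(\hat\nu)$ lies within $C_pb^{-1/2}$ of a bounded constant in every $L^p$. By Hölder's inequality, so does the whole expression. Averaging $B/b$ independent copies and applying Marcinkiewicz–Zygmund proves the first two claims.

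The same argument applies to

$$V=\frac1B\sum_iA_i^2\,\sigma'(\langle w,x_i\rangle)^2.$$

It gives $\mathbb EV\le C$ and $\|V-\mathbb EV\|_p\le C_pB^{-1/2}$.

To bound $\mathbb EV$ below, note that all three rules satisfy $\mathbb E(y_1-\hat\mu)^2\ge\operatorname{Var}(y)/2$. Bounded fourth moments give a constant $R$ such that $Z=(y_1-\hat\mu)^2\mathbf 1_{|z_1|\le R}$ has mean at least $\operatorname{Var}(y)/4$. Given all labels and $z_1$, the variable $\langle w,x_1\rangle$ has law $N(mz_1,1-m^2)$. Since $\sigma'$ is nonzero on a set of positive measure, the conditional mean of $\sigma'(\langle w,x_1\rangle)^2$ is at least $c$ when $|z_1|\le R$. By Cauchy–Schwarz,

$$\mathbb EV\ge c\,\mathbb E\frac{Z}{\hat\nu+\epsilon}\ge c\,\frac{(\mathbb EZ)^2}{\mathbb E[Z(\hat\nu+\epsilon)]}\ge c'.$$

Because $B\ge d^\beta$, it follows that $c\le V\le C$ with overwhelming probability.

Condition on the labels and on the inputs' components in $\operatorname{span}(w,w^\star)$. The component of $g$ orthogonal to this plane has law $N(0,(V/B)I_{d-2})$. The component in the plane has squared norm $\langle g,w^\star\rangle^2/(1-m^2)$. With overwhelming probability, a $\chi^2_{d-2}$ variable lies in $[d/2,2d]$ and $|\zeta|\le\sqrt d$. This proves (13). ∎

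The next two lemmas use only (12), Lemma 1 and the uniform initialization.

**Lemma 2 (Confinement).** *Fix $\delta,C_0>0$. Let $d^{-1/2+\delta}\le\rho\le1/4$, let $\lambda\ge0$, and let $I\subseteq[-1/2,2\rho]$ be an interval. Suppose that at every step*

$$m+\eta_tD(m)\le\max\{m,\rho\}+|\eta_t|\lambda\rho\qquad\text{for all }m\in I.\tag{14}$$

*If $T\le d^{C_0}$ and $\lambda^2BT/d\le d^{-\delta}$, then with overwhelming probability there is no $t\le T$ with $m_0,\dots,m_{t-1}\in I$ and $m_t>2\rho$.*

*Proof.* Put $X=\rho\sqrt d$, $\theta=\lambda\sqrt{B/d}$ and $\tau=\eta_t\sqrt{d/B}$. Let $E_t$ be the event that $m_0\le\rho$ and that, for every $t'<t$, we have $m_{t'}\in I$ and $\|g_{t'}\|^2\ge cd/B$. Define

$$Y_t=\sqrt d\,(m_t-\rho)_+\mathbf 1_{E_t}.$$

Then $Y_0=0$. The denominator in (12) is at least one, so (14) implies

$$Y_{t+1}\le\frac{\big|Y_t+|\tau|\theta X+\tau\zeta_t\big|}{\sqrt{1+c\tau^2}}$$

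when $E_t$ holds and $m_t\in I$. Otherwise $Y_{t+1}=0$.

We use the following inequality (Rio, 2009): for $p\ge2$, a constant $a$ and a centered variable $Z$,

$$\|a+Z\|_p^2\le a^2+(p-1)\|Z\|_p^2.$$

Put $\kappa=2\theta^2X^2/c$. Cauchy–Schwarz gives $(Y_t+|\tau|\theta X)^2\le(1+c\tau^2/2)(Y_t^2+\kappa)$. Therefore

$$\mathbb E[Y_{t+1}^p\mid\text{past}]^{2/p}\le\frac{(1+c\tau^2/2)(Y_t^2+\kappa)+(c\tau^2/2)\,C_p}{1+c\tau^2}\le\max\{Y_t^2+\kappa,\ C_p\}.$$

This bound does not depend on the step size. With $a_t=\|Y_t\|_p^2$, Minkowski's inequality gives

$$a_{t+1}^{p/2}\le(a_t+\kappa)^{p/2}+C_p^{p/2}.$$

Induction, using the triangle inequality in $\ell^{p/2}$, yields $a_t\le t\kappa+C_pt^{2/p}$. For $p\ge\max\{2,2C_0/\delta\}$ and $t\le T$, we obtain $a_t/X^2=O(d^{-\delta})$. Hence $\mathbb P(Y_t>X)=O(d^{-\delta p/2})$.

Sum over $t\le T$ and take $p$ arbitrarily large. The events $m_0\le\rho$ and (13), at all relevant steps, hold with overwhelming probability. This proves the claim. ∎

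Applying Lemma 2 to both $m_t$ and $-m_t$, with $I=[-2\rho,2\rho]$, gives the following consequence under the same conditions on $\rho,\lambda,T$:

$$\sup_{|m|\le2\rho}|D(m)|\le\lambda\rho\quad\Longrightarrow\quad\max_{t\le T}|m_t|\le2\rho\ \text{ with overwhelming probability.}\tag{15}$$

This holds for every step-size schedule.

**Lemma 3 (Escape).** *Fix $m_*\in(0,1)$ and $C_0>0$, and put $\rho_0=1/(\sqrt d\log d)$. Suppose $D(m)\ge\lambda m$ on $[\rho_0,m_*]$, where $d^{-C_0}\le\lambda\le1$. For a sufficiently small constant $\eta_1>0$, set*

$$\eta=\min\Big\{\eta_1,\ \frac{\lambda B}{d\log^4d}\Big\}.$$

*Conditional on $m_0>0$, with probability $1-o(1)$ the overlap reaches $m_*$ within $O(\lambda^{-2}d\log^5d+\lambda^{-1}B\log d)$ samples.*

*Proof.* Let $T=\lceil3\log d/(\eta\lambda)\rceil$, which is polynomially bounded. Let $M_t=\sum_{t'<t}\eta\zeta_{t'}/\sqrt B$, stopped when the overlap leaves $[\rho_0,m_*]$. Then

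$$\mathbb EM_T^2\le C\eta^2T/B\le C\rho_0^2/\log d.$$

By Doob's inequality, $\max_{t\le T}|M_t|\le\rho_0/2$ with probability $1-o(1)$. With the same probability, $m_0\ge2\rho_0$ and (13) holds until the stopping time. Work on these events.

Before stopping, $|M_{t+1}-M_t|\le\rho_0\le m_t$. Write $D=D(m_t)$. From (12) and $1-x/2\le(1+x)^{-1/2}\le1$,

$$m_{t+1}\ge m_t+\eta D+(M_{t+1}-M_t)-C(2m_t+\eta D)\,\eta^2(D^2+d/B).$$

Since $\lambda m_t\le D\le C$, the last term divided by $\eta D$ has size at most

$$C\eta_1+C(2/\lambda+1)\,\eta d/B\le C\eta_1+C/\log^4d.$$

This is at most $1/2$ for small $\eta_1$ and large $d$. Summing gives $m_t\ge\rho_0+(\eta\lambda/2)\sum_{t'<t}m_{t'}$. By induction, $m_t\ge\rho_0(1+\eta\lambda/2)^t$ through the stopping time.

The overlap therefore cannot leave through the lower endpoint. The bound exceeds one at time $T$, so the overlap reaches $m_*$ by then. The sample count is $BT$. ∎

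### C.3 The scope law

**Theorem 1.** Write $\ell(u)=\min_{r\le L}\ell_r(u)$. In both regimes, $|\sigma_Lt_L(b)|$ is bounded away from zero, and $e_r>0$ for $r<L$. Thus $L$ is active at $u=0$ and $\Lambda\ge0$. Coefficients with $e_r=\infty$ are smaller than every power of $1/d$. Choose $\eta_0\le1$ so that $m\mapsto m+\eta D(m)$ is nondecreasing on $[-1/2,1/2]$ for $0\le\eta\le\eta_0$.

*Part 1.* Choose $u\in(0,1/2)$ with $\ell(u)\ge\Lambda-\delta/8$, and put $\rho=d^{-u}$. By (3) and (8),

$$\sup_{|m|\le2\rho}|D(m)|\le\rho\,d^{-\ell(u)+o(1)}\le\lambda\rho,\qquad\lambda=d^{-\Lambda+\delta/4}.$$

For $n\le d^{1+2\Lambda-\delta}$, we have $\lambda^2n/d\le d^{-\delta/2}$. Apply (15).

*Part 2.* Replacing $m$ by $sm$ multiplies the degree-$r$ coefficient by $s^r$. We may therefore assume that all active coefficients are positive. By (8), there is a constant $m_*\in(0,1/2]$ such that, on $(0,m_*]$, the tail of $F_b'$ beyond degree $L$ is at most half its degree-$L$ term in absolute value.

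Write $m\in[\rho_0,m_*]$ as $d^{-u}$, so $0\le u\le1/2+o(1)$. By compactness, every inactive $\ell_r$ exceeds $\ell$ by a fixed positive amount on this range. Each inactive term is thus $o(1)$ times the largest active term, uniformly in $m$. Hence

$$D(m)/m\ge d^{-\ell(u)-o(1)}\ge d^{-\Lambda-o(1)}.$$

Apply Lemma 3 with $\eta_1\le\eta_0$.

*Part 3.* Since the positive side is blocked, a degree with negative coefficient is the only minimizer at some $u$. By continuity we may take $u\in(0,1/2)$. Put $\rho_+=d^{-u}$. On $[\rho_+,2\rho_+]$, this term exceeds all others, including the tail (8), by a power of $d$. Thus $D<0$ there. Similarly, $D>0$ on $[-2\rho_-,-\rho_-]$, where $\rho_-=d^{-u'}$ for some $u'\in(0,1/2)$.

Let $I=[-2\rho_-,2\rho_+]$. For $m\in[\rho_+,2\rho_+]$, we have $m+\eta_tD(m)\le m$. For smaller $m\in I$, monotonicity gives

$$m+\eta_tD(m)\le\rho_++\eta_tD(\rho_+)\le\rho_+.$$

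So (14) holds with $\lambda=0$, and the same argument applies to $-m_t$. Lemma 2 excludes exit through either endpoint for polynomially many steps. ∎

## D Proofs for Section 4

**Theorem 2.** Let $q=\deg G$, and choose $r\in\{1,2\}$ with $r\equiv q\pmod2$. Negating $y$ negates every $t_r$, so we may assume that $G$ has positive leading coefficient. For independent standard normal $z_1,z_2$, put

$$\Delta=G(z_1)-G(z_2),\qquad H=h_r(z_1)-h_r(z_2).$$

We first show that

$$\mathbb E[\Delta^{2N+1}H]>0\quad\text{for all large }N.\tag{16}$$

For $u\in\mathbb R^2$, define $\Delta_N(u)=N^{-q/2}\Delta(\sqrt Nu)$ and $H_N(u)=N^{-r/2}H(\sqrt Nu)$. These polynomials converge coefficientwise to positive multiples $\Delta_\infty$ and $H_\infty$ of $u_1^q-u_2^q$ and $u_1^r-u_2^r$. By the choice of $r$, we have $\Delta_\infty H_\infty>0$ wherever $\Delta_\infty\ne0$.

The expectation in (16) is a positive multiple of

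$$\int_{\mathbb R^2}W_N^N\,\Delta_NH_N\,du,\qquad W_N=\Delta_N^2\,e^{-\|u\|^2/2}.$$

The functions $W_N$ converge uniformly to $W=\Delta_\infty^2e^{-\|u\|^2/2}$. Let $M=\max W>0$ and let $S$ be the compact set $\{W\ge M/2\}$. For large $N$:

- $\Delta_NH_N\ge c$ on $S$;
- $W_N\ge0.8M$ on a fixed ball inside $S$;
- $W_N\le0.6M$ outside $S$, and $\int W_N|\Delta_NH_N|\le C$.

The integral is therefore at least $c'(0.8M)^N-C(0.6M)^{N-1}$, which proves (16).

Suppose now that every coefficient $p_{r,i,j}$ in (9) vanished. At $b=2$, with $\Xi=\xi_1-\xi_2$, we have $Q_r=(\Delta+\Xi)H/4$ and $\hat\nu=(\Delta+\Xi)^2/4$. It would follow that $\mathbb E[(\Delta+\Xi)^{2N+1}H]=0$ for every $N\ge0$. The variable $\Xi$ is symmetric and independent of $(\Delta,H)$. Binomial expansion and induction on $N$ would then give $\mathbb E[\Delta^{2N+1}H]=0$ for every $N$, contradicting (16).

Hence some $p_{r,i,j}$ is nonzero. Each $\varphi^{(i)}(v)$ is a nonzero constant times $(v+\epsilon)^{-1/2-i}$. By (10), $c_{r,j}\sqrt{v+\epsilon}$ is a nonzero polynomial in $1/(v+\epsilon)$. It vanishes for only finitely many $\epsilon$. For every other $\epsilon$, we have $j_r<\infty$, so $t_r(b)\ne0$ for all large $b$.

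ReLU has nonzero Hermite coefficients of degrees one and two. Thus $L\le2$ at each such fixed scope. For either sign of $m_0$, one of the two activations satisfies $D(m)\ge\lambda m$ on $(0,m_*]$ after reflecting to that side, with constants $\lambda,m_*>0$. Lemma 3 gives $O(d\log^5d)$ samples. ∎

**Theorem 3.** Fix integers $R$ and $J$, to be chosen below. For $y=G(z)$, collect the coefficients

$$\big(p_{r,i,j}\big)_{1\le r\le R,\ 0\le i\le2J,\ 0\le j\le J}$$

into a vector in $\mathbb R^N$. This vector is continuous in the coefficients of $G$. It is also odd in $G$, because negating $G$ negates $Q_r$ and leaves $\hat\nu$ and $v$ unchanged.

The Borsuk–Ulam theorem states that every continuous odd map $S^N\to\mathbb R^N$ has a zero. Apply it to the unit sphere of $\operatorname{span}(h_1,\dots,h_{N+1})$. We obtain a nonconstant polynomial $G$ for which all the listed coefficients vanish. By (4) and (10), $t_r(b)=O(b^{-J-1})$ for every $r\le R$ and every $\epsilon>0$.

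Take $\rho=d^{-1/4}$. By (8),

$$\sup_{|m|\le2\rho}|D(m)|=O(b^{-J-1}+\rho^R).$$

Choose $J\ge C$ and $R\ge4C+2$. Since $b=d^{1+o(1)}$, this is at most $\lambda\rho$ with $\lambda=d^{-C}$, for large $d$. For $n\le d^C$, we have $\lambda^2n/d\le d^{-1}$. Apply (15). ∎

**Theorem 4.** Put $\tilde y_i=y_i-\mu_0$ and $R_b=b^{-1}\sum_{i>1}\tilde y_i^2$. Then $R_b$ is independent of the first example, and $A_1=\tilde y_1\varphi(R_b+\tilde y_1^2/b)$. Taylor's theorem gives

$$t_r(b)=\sum_{i=0}^j\frac{\mathbb E\varphi^{(i)}(R_b)}{i!\,b^i}\,\mathbb E[\tilde y^{2i+1}h_r]+O(b^{-j-1}).$$

Each $\mathbb E\varphi^{(i)}(R_b)$ converges to $\varphi^{(i)}(\mathbb E\tilde y^2)\ne0$.

Let $p=p_r$ and $j=\lfloor p/2\rfloor$. The terms with $i<j$ vanish because $2i+1<p$. If $p$ is odd, the last moment equals $\mathbb E[y^ph_r]\ne0$. If $p$ is even, it equals

$$\mathbb E[y^{p+1}h_r]-(p+1)\mu_0\,\mathbb E[y^ph_r],$$

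which vanishes for exactly one $\mu_0$. This proves the formula for $j_r$.

If $y$ is bounded, polynomials are dense in $L^2$ of its law, so $p_{k^\star}<\infty$. Hence $t_{k^\star}(b)\ne0$ for all large $b$, apart from the exceptional baseline. For $1\le r<k^\star$, conditioning on all labels gives $t_r(b)=0$. Thus $L=k^\star$, and Theorem 1 applies. ∎

## E Proofs for Section 5

Products of Hermite polynomials have nonnegative Hermite coefficients. For even $k\ge2$, both $h_k^2$ and $h_kh_2$ contain $h_k$ with a positive coefficient. Therefore

$$\mathbb E[h_k^3h_2]>0.\tag{17}$$

**Corollary 1.** The target is even, so $t_r(b)=0$ for odd $r$. We have $j_k=0$ and $j_r\ge1$ for $r<k$. By (5) and (17), $j_2=1$ and $c_{2,1}<0$.

For even $r\ge2$, two Gaussian integrations by parts show that the $r$th coefficient of ReLU is a positive multiple of $h_{r-2}(0)$. Its sign is $(-1)^{r/2-1}$. In particular, $L=k$.

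We have $\ell_2(u)=\gamma$ and $\ell_k(u)=(k-2)u$. Every intermediate degree has $\ell_r(u)>\ell_2(u)$ for $u>0$, and $\ell_r(0)>\ell_k(0)$. Thus only degrees $2$ and $k$ can be active, and $\Lambda=\min\{\gamma,(k-2)/2\}$. Degree $k$ is always dominant. Degree $2$ is dominant when $\gamma<(k-2)/2$ and inactive when $\gamma>(k-2)/2$.

If $k\equiv0\pmod4$, the activation $-\mathrm{ReLU}$ has $s_2=s_k=1$, so both sides are open. If $k\equiv2\pmod4$, then $s_2=-s_k$ for either activation, and $s_k=1$ for ReLU. Above the threshold, both sides are open for ReLU. Below it, both sides are blocked for both activations. Apply Theorem 1. ∎

**Theorem 5.** Write $z=\langle w^\star,x-w\rangle\sim N(0,1)$, so $y=h_k(m+z)$. At a given $m$, update (7) has the form (2), with input $x-w$ and $\sigma'\equiv1$. The moments of $y$ are bounded and its variance $v_m$ is bounded below, uniformly over $|m|\le1$. Lemmas 1–3 therefore apply, and

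$$D(m)=(1-m^2)\,\mathbb E[A_1z_1],\qquad\mathbb E[yz]=km^{k-1}/\sqrt{k!}.$$

For splitting, $\mathbb E[A_1z_1]=\mathbb E[\varphi(\hat\nu)]\,\mathbb E[yz]$. By Jensen's inequality, the first factor lies between $\varphi(v_m)$ and $\varphi(0)$.

For standardization, (4) holds uniformly in $m$:

$$\mathbb E[A_1z_1]=\sum_{j=0}^Jc_j(m)\,b^{-j}+O(b^{-J-1}),\qquad c_0(m)=\varphi(v_m)\,\frac{km^{k-1}}{\sqrt{k!}}.\tag{18}$$

By (10), each $c_j$ is smooth. It is odd by the symmetry $(m,z)\mapsto(-m,-z)$, so $c_j(m)=O(|m|)$. Since $\mathbb Ey=O(m^k)$, Gaussian integration by parts gives

$$\mathbb E[(y-\mathbb Ey)^3z]=\sqrt2\,\mathbb E[h_k^3h_2]\,m+O(|m|^3).$$

Equations (11) and (17) then give $c_1(m)=-\kappa m+O(|m|^3)$ for a constant $\kappa>0$.

*Part 1.* Fix $m_*<1$. For splitting, $D(m)$ lies between two positive constant multiples of $m^{k-1}$ on $[\rho_0,m_*]$. The same holds for standardization with $\gamma>(k-2)/2$, by (18) with $J$ large, because $1/b=o(\rho_0^{k-2})$. Lemma 3 with $\lambda=c\rho_0^{k-2}$ gives the upper bound. It applies on both sides because $D$ is odd.

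For the lower bound, take $\rho=d^{-1/2+\delta}$. In both cases $\sup_{|m|\le2\rho}|D(m)|\le C\rho^{k-1}$. Apply (15) with $\lambda=C\rho^{k-2}$ and let $\delta$ be arbitrarily small.

*Part 2.* Choose $u$ with $\gamma/(k-2)<u<1/2$, and put $\rho=d^{-u}$. Then $\rho^{k-2}=o(1/b)$. Uniformly for $|m|\le2\rho$, (18) gives

$$D(m)=-(\kappa+o(1))\,m/b+O(b^{-J-1}).$$

For $0\le\eta_t\le1$ and large $d$, the first term moves $m$ toward zero without crossing it. Thus (14) holds on $[-2\rho,2\rho]$, for both $m$ and $-m$, with $\lambda=O(b^{-J-1}/\rho)$. Given $C$, choose $J$ so large that $\lambda^2d^C\le1$ for large $d$. Lemma 2 keeps $|m_t|\le2\rho$ throughout the first $d^C$ samples. ∎

**Theorem 6.** Let the labels be standard normal, and define $T_b(y)=\mathbb E[A_1\mid y_1=y]$. This function depends only on $b$, $\epsilon$ and the marginal law of the labels. We first show that $T_2,\dots,T_N$ are linearly independent.

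Let $\mu_-$ and $\nu_-$ be the mean and variance, with divisor $b-1$, of the other $b-1$ labels. They are independent, and $\mu_-\sim N(0,1/(b-1))$. Substituting into (1) gives

$$A_1=\sqrt{b-1}\,\frac{y_1-\mu_-}{\sqrt{(y_1-\mu_-)^2+R^2}},\qquad R^2=b\nu_-+\frac{\epsilon b^2}{b-1}.$$

Take $Z\sim N(0,1)$ and $E\sim\mathrm{Exp}(1)$, independent of each other and of the labels. The variable $Z/\sqrt{2E}$ has density $\frac12(1+x^2)^{-3/2}$ and distribution function $\frac12(1+x/\sqrt{1+x^2})$. Hence

$$T_b(y)=\sqrt{b-1}\,\big(2\,\mathbb P(W_b\le y)-1\big),\qquad W_b=\mu_-+RZ/\sqrt{2E}.$$

In particular, $T_b$ is bounded, continuous and odd. The characteristic function of $W_b$ is

$$f_b(\omega)=e^{-\omega^2/(2(b-1))}\;\mathbb E\,e^{-\omega^2R^2/(4E)}.$$

The essential infimum of $R^2/E$ is zero, so $\omega^{-2}\log f_b(\omega)\to-1/(2(b-1))$ as $\omega\to\infty$. These limits are distinct, so the $f_b$ are linearly independent. A linear relation among the $T_b$ in Gaussian $L^2$ would hold everywhere by continuity. Differentiating it and taking Fourier transforms would give a relation among the $f_b$. Thus the $T_b$ are linearly independent.

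Their span therefore contains bounded odd functions $\psi_2,\dots,\psi_N$ with $\mathbb E[\psi_b(y)T_{b'}(y)]=\mathbf 1_{b=b'}$.

Next, put $\chi_l(z)=h_l(\sqrt2z)e^{-z^2/2}$. This function is bounded, and a change of variables gives

$$\mathbb E[\chi_l(z)h_r(z)]=2^{-1/2}\,\mathbb E[h_l(z)h_r(z/\sqrt2)].$$

The right side is zero for $0\le r<l$ and positive for $r=l$.

Let $a_b$ be the sign of the degree-$k_b$ coefficient of ReLU. Define the law of $(z,y)$ by its density with respect to two independent standard normals:

$$1+\kappa\sum_{b=2}^Na_b\,\psi_b(y)\,\chi_{k_b}(z).$$

For small $\kappa>0$ this density is positive. Both marginals are standard normal, because each $\psi_b$ and each $\chi_{k_b}$ has mean zero. Under this law,

$$t_r(b)=\mathbb E[T_b(y)h_r(z)]=\kappa\,a_b\,\mathbb E[\chi_{k_b}h_r].$$

At scope $b$, we therefore have $L=k_b$ and $s_L=1$. Since $k_b$ is even, both sides are open. Theorem 1 gives sample complexity $d^{k_b-1+o(1)}$. ∎
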